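\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\begin{document}

\title[A martingale proof for overlapping spacings]{A martingale proof of asymptotic normality for statistics based on higher order overlapping spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We give a short proof of Mirakhmedov's central limit theorem for sum-functions of overlapping spacings of order $m=o(n)$, under uniformity and under local alternatives. An exact identity writes the statistic as a stochastic integral, and the alternative only adds a drift to it. The proof needs no smoothness of the function defining the statistic.

\medskip
{\footnotesize\noindent\textbf{Keywords: overlapping spacings, test for uniformity, local alternatives, Poisson process, martingale central limit theorem.}}

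\section{Introduction}

Let $X_1\le\dots\le X_{n-1}$ be the ordered values of $n-1$ independent observations with density $f$ on $[0,1]$. Close the interval into a circle by setting $X_0=0$ and $X_{k+n}=1+X_k$. For $1\le m<n$, the overlapping $m$-spacings $D_{k,m}=X_{k+m}-X_k$ give rise to the statistic
\begin{equation}\label{V}
V_{n,m}=\sum_{k=0}^{n-1}h(nD_{k,m}),
\end{equation}
in which both $m$ and the measurable function $h:(0,\infty)\to\mathbb R$ may vary with $n$. It serves to test $H_0:f=1$ against alternatives that approach uniformity at the rate $(nm)^{-1/4}$.

Asymptotic normality under $H_0$ goes back to Le Cam (1958) for $m=1$; see Holst (1979) for fixed $m$. Local alternatives were treated by Kuo and Jammalamadaka (1981) for fixed $m$, and by Hall (1986) and Jammalamadaka et al.\ (1989) for growing $m$ and functions with several derivatives. Theorem 2.1 of Mirakhmedov (2025) allows $m=o(n)$ under a Lyapunov condition and a condition on $h'$. Its proof, the only one we know in this generality, replaces \eqref{V} by a sum of index-dependent functions of uniform spacings. It expands the mean of this sum to third order, expands each covariance, and applies the central limit theorem (CLT) of Mirakhmedov (2024). That CLT rests in turn on an integral formula for the characteristic function and on the theorem of Janson (2021) for $m$-dependent arrays.

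Here we prove the theorem directly, treating the hypothesis and the alternative together. We first replace the rescaled sample by a Poisson process $\Pi$ of intensity $\lambda$. Up to boundary terms, the centred statistic is
\[
\int\xi_t\,(d\Pi-dt)=\int\xi_t\,(d\Pi-\lambda\,dt)+\int\xi_t\,(\lambda-1)\,dt ,
\]
where $\xi_t$ is an explicit function of the $m$ points preceding $t$. The first term on the right is a martingale and gives the normal limit. The second gives the shift. It already contains the small factor $\lambda-1$, so a first order expansion of a single likelihood ratio is enough. No covariance is expanded, and no result on spacings or on $m$-dependent variables is used. The only limit theorems we quote are the martingale CLT and the local limit theorem for the Poisson distribution.

Several ingredients have a history. Martingale limit theorems were applied to divisible statistics by Khmaladze (1983); see also Borovikov (1987) on partial sums of functions of spacings. Our identity is a decomposition of the type of Gordin (1969), and its integrand is the one suggested by the Clark--Ocone formula (see Last and Penrose, 2011). To return to a fixed sample size we use the splitting device of Le Cam (1958), as do Holst (1979) and Mirakhmedov (2024). Moving the perturbation from $h$ to a likelihood ratio is also how Mirakhmedov (2025) computes the mean.

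We write $Y_0,Y_1,\dots$ for independent standard exponential variables, $Z_{k,m}=Y_k+\dots+Y_{k+m-1}$ and $Z=Z_{0,m}$. The density of $Z$ is $\gamma_m(u)=u^{m-1}e^{-u}/(m-1)!$, so that
\begin{equation}\label{bias}
\gamma_{i+1}(u)=u\gamma_i(u)/i,\qquad i\ge1 .
\end{equation}
Further, $N=n/m$, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $\Phi$ is the distribution function of $\mathcal N(0,1)$. Constants $C$ do not depend on $n$, and unspecified limits are for $n\to\infty$.

\section{Results}

The alternatives are the densities
\begin{equation}\label{alt}
H_1:\quad f(x)=1+(nm)^{-1/4}l_n(x),\qquad 0\le x\le1,
\end{equation}
where the $l_n$ converge uniformly to a continuous function $l$. Let $P_i$ be the law of the sample under $H_i$. Assuming $Eh^2(Z)<\infty$, put
\[
\tau_m=m^{-1}\cov(h(Z),Z),\qquad \varphi(u)=h(u)-Eh(Z)-(u-m)\tau_m,
\]
\[
\sigma_m^2=\var h(Z)+2\sum_{j=1}^{m-1}\cov\big(h(Z),h(Z_{j,m})\big)-m^2\tau_m^2 .
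\]
We suppose that $\sigma_m>0$, and define
\[
e_m=\frac{E[Z^2\varphi(Z)]}{2\sigma_m\sqrt m},\qquad \mathbb A_{0,n}=Eh(Z),\qquad
\mathbb A_{1,n}=Eh(Z)+\frac{\sigma_me_m}{\sqrt n}\int_0^1l^2(x)\,dx .
\]

\medskip
\textbf{Theorem 2.1.} \emph{Suppose that $m=o(n)$ and that, for some fixed $r>2$,
\begin{equation}\label{L}
\rho_n:=\sqrt m\,\|\varphi(Z)\|_r/\sigma_m=o\big(N^{1/2-1/r}\big).
\end{equation}
Then}
\[
\sup_x\Big|P_i\Big\{\frac{V_{n,m}-n\mathbb A_{i,n}}{\sigma_m\sqrt n}<x\Big\}-\Phi(x)\Big|\to0,\qquad i=0,1 .
\]

Mirakhmedov (2025) reaches this conclusion under two conditions imposed together. Either of them suffices.

\medskip
\textbf{Proposition 2.1.} \emph{Let $m=o(n)$ and $g=h(Z)-Eh(Z)-(Y_0-1)m\tau_m$. Each of the following implies \eqref{L}:}
\begin{enumerate}
\item[(i)] \emph{$m^{r-1}\sigma_m^{-r}\,n^{-(r-2)/2}E|g|^r\to0$ for some $r>2$;}
\item[(ii)] \emph{$h\in C^1(0,\infty)$ and $m^2\sigma_m^{-2}\,n^{-1/2}\|h(Z)h'(Z)\|_3=O(1)$.}
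\end{enumerate}

\medskip
\textbf{Remark 2.1.} In Mirakhmedov (2025) condition (i) is printed with $\sigma_m^{r/2}$ in place of $\sigma_m^r$, although Assertion 3.1 there, from which it comes, has $\sigma_m^r$. Since (ii) alone implies \eqref{L}, Theorem 2.1 covers both readings.

\medskip
\textbf{Remark 2.2.} That paper writes $\sigma_me_m$ as $\|\varphi(Z)\|_2\,\mu_m(h)\sqrt{(m+1)/2}$. In its proof, $\mu_m(h)$ is the correlation of $\varphi(Z)$ with $(Z-m)^2-2(Z-m)-m$. This variable has variance $2m(m+1)$, and $\varphi(Z)$ is orthogonal to $1$ and $Z$, so the centring there is ours. Its display (2.3) omits the linear term, which multiplies $\mu_m(h)$ by $\sqrt{(m+1)/(m+3)}$. This is immaterial when $m\to\infty$, because $|e_m|\le1$ by \eqref{mom} below. For bounded $m$ the version used in its proof is the correct one.

\section{Proofs}

We use the martingale CLT of Rebolledo (1980) in the following form; see Andersen et al.\ (1993, Theorem II.5.1).

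\medskip
\textbf{Assertion 3.1.} \emph{For each $n$ let $\Pi$ be a Poisson process with bounded intensity $\lambda$. Let $K$ be a predictable process that vanishes outside a bounded interval and has $E\int K^2\lambda\,dt<\infty$. Suppose that, in probability, $\int K^2\lambda\,dt$ tends to a constant $v$ and $\int K^2\mathbf 1\{|K|>\eta\}\lambda\,dt\to0$ for every $\eta>0$. Then $\int K\,(d\Pi-\lambda\,dt)\to\mathcal N(0,v)$ in distribution.}

\medskip
In proving Theorem 2.1 we divide $h$ by $\sigma_m$, so that $\sigma_m=1$, and we regard $H_0$ as the case $l_n=l=0$. By symmetry $\cov(h(Z),Y_j)=\tau_m$ for $0\le j<m$, whence
\begin{equation}\label{orth}
E\varphi(Z)=E[Z\varphi(Z)]=0,\qquad \sum_{|j|<m}E\big[\varphi(Z)\varphi(Z_{|j|,m})\big]=\sigma_m^2=1 .
\end{equation}
Extend $l_n$ and $l$ from $[0,1)$ with period $1$, and set
\[
\delta=(nm)^{-1/4},\qquad \varepsilon=\delta\sqrt m=N^{-1/4},\qquad \ell(t)=l_n(t/n),\qquad \lambda=1+\delta\ell .
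\]
Take $n$ so large that $|\ell|\le L$ and $\delta L\le1/2$, with a constant $L\ge1$.

Let $\Pi$ be a Poisson process on $\mathbb R$, of intensity $1$ under $P$ and of intensity $\lambda$ under $Q$. The symbols $E$ and $\|\cdot\|_p$ refer to $P$. Let $T_j=T_j(t)$ be the distance from $t$ to the $j$th point strictly to its left. Under $P$, and for fixed $t$, the $T_j$ are the partial sums of independent standard exponential variables. Put $\varphi_0=\varphi$ and $\varphi_i(u)=E\varphi(u+Z_{0,i})$ for $1\le i\le m$, and define the predictable processes
\[
G_t=\sum_{j=1}^m\varphi_{m-j+1}(T_j(t)),\qquad \xi_t=\sum_{j=1}^m(\varphi_{m-j}-\varphi_{m-j+1})(T_j(t)).
\]
Thus $G_t$ is the expected contribution, under $P$, of the $m$ spacings that have begun but not ended before $t$.

\medskip
\textbf{Lemma 3.1.} \emph{Pathwise, for all $s<s'$,
\begin{equation}\label{id}
\sum_{t\in\Pi\cap(s,s']}\varphi(T_m(t))=\int_{(s,s']}\xi_t\,(d\Pi-dt)+G_{s+}-G_{s'+}.
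\end{equation}
Moreover, for every $t$,}
\begin{equation}\label{mom}
E\xi_t=0,\qquad E[\xi_t(m-T_m)]=e_m\sqrt m,\qquad \|\xi_t\|_r\le5\rho_n,\qquad E\xi_t^2=1 .
\end{equation}

\textbf{Proof.} For $u>0$ and $1\le i\le m$ the ratio $\gamma_i(y-u)/\gamma_m(y)$ is bounded in $y>u$, so the expectation $\varphi_i(u)$ exists. Also $\varphi_m(0)=0$. From $\varphi_i(u)=\int_u^\infty\varphi_{i-1}(y)e^{u-y}dy$ we see that $\varphi_i$ is locally absolutely continuous (up to $0$ if $i=m$), with $\varphi_i'=\varphi_i-\varphi_{i-1}$ a.e. Hence $dG_t=-\xi_t\,dt$ between points of $\Pi$. At a point $t$ the vector $(T_1,\dots,T_m)$ jumps to $(0,T_1,\dots,T_{m-1})$, so $G_{t+}-G_t=\xi_t-\varphi(T_m(t))$. Adding these increments gives \eqref{id}.

The $j$th summand of $\xi_t$ is $\Delta_j=E[\varphi(T_m)-\varphi(T_{m+1})\mid T_j]$. By \eqref{bias}, \eqref{orth} and $E[T_j\mid T_k]=jT_k/k$ for $j\le k$,
\[
E\Delta_j=0,\qquad E[\Delta_jT_m]=E[\Delta_jT_j]=-\frac{j}{m(m+1)}E[Z^2\varphi(Z)] .
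\]
Summing over $j$ gives the first two relations in \eqref{mom}.

If $i=m-j\ge1$, then \eqref{bias} gives $\Delta_j=E[\varphi(T_m)(1-(T_m-T_j)/i)\mid T_j]$. The conditional Cauchy--Schwarz inequality yields $\|\Delta_j\|_r\le i^{-1/2}\|\varphi(Z)\|_r$. For $j=m$ we use $\gamma_m(u-y)\le e^y\gamma_m(u)$ to get
\[
\|\varphi_1(Z)\|_r\le\int_0^\infty e^{-y}\|\varphi(Z+y)\|_r\,dy\le\|\varphi(Z)\|_r\int_0^\infty e^{-y+y/r}dy\le2\|\varphi(Z)\|_r .
\]
Altogether $\|\xi_t\|_r\le(2\sqrt m+3)\|\varphi(Z)\|_r\le5\rho_n$.

Finally, let $t_0<t_1<\cdots$ be the positive points of $\Pi$. For $k\ge m$, the vector $(T_1,\dots,T_m)$ has the same $P$-law at $t_k$ as at a fixed time. Apply \eqref{id} to $(t_m,t_{m+k}]$ and let $k\to\infty$ with $n$ fixed. The left side has second moment $k+O(1)$ by \eqref{orth}. By the martingale isometry the integral has second moment $E\sum_{j=m+1}^{m+k}\xi_{t_j}^2=kE\xi_t^2$. The boundary terms stay bounded in $L^2$. Hence $E\xi_t^2=1$. \qed

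\medskip
\textbf{Lemma 3.2.} \emph{If $F_t$ is a measurable function of $(t,T_1(t),\dots,T_m(t))$ and $0<b-a\le1$, then}
\[
\var_Q\int_a^bF_{nx}\,dx\le\frac{24}{N}\,\sup_tE_QF_t^2 .
\]

\textbf{Proof.} For $s<t$ let $\mathcal E$ be the event that $[s,t)$ contains fewer than $m$ points. Both $\mathbf 1_{\mathcal E}$ and $F_t\mathbf 1_{\mathcal E^c}$ are determined by $\Pi\cap[s,t)$, which is independent of $F_s$. Therefore
\[
|\cov_Q(F_s,F_t)|=\big|E_Q[(F_s-E_QF_s)\mathbf 1_{\mathcal E}\,F_t]\big|\le Q(\mathcal E)^{1/2}\sup_uE_QF_u^2 .
\]
Since $\lambda\ge1/2$, we have $Q(\mathcal E)\le2^mE_Q2^{-\Pi[s,t)}\le e^{m-(t-s)/4}$. Now integrate, using $\int_0^\infty\min(1,e^{m/2-u/8})\,du=4m+8\le12m$. \qed

\medskip
Let $\Lambda_t$ be the likelihood ratio of $Q$ to $P$ for the vector $(T_1(t),\dots,T_m(t))$.

\medskip
\textbf{Lemma 3.3.} \emph{Uniformly in $t$, and for each fixed $p\ge1$,
\begin{equation}\label{lr}
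\|\Lambda_t-1\|_p=O(\varepsilon),\qquad E_Q\xi_t=O(\varepsilon),\qquad E\big[\xi_t^2|\Lambda_t-1|\big]\to0 .
\end{equation}
For every fixed non-integer $x$,}
\begin{equation}\label{shift}
\varepsilon^{-1}E_Q\xi_{nx}-e_ml(x)\to0 .
\end{equation}

\textbf{Proof.} Put $S_t=m^{-1/2}\big(\sum_{j=1}^m\ell(t-T_j)-\int_0^{T_m}\ell(t-u)\,du\big)$. As $0\le y-\log(1+y)\le y^2$ for $|y|\le1/2$,
\[
\Lambda_t=\exp\Big(-\delta\int_0^{T_m}\ell(t-u)\,du\Big)\prod_{j=1}^m\big(1+\delta\ell(t-T_j)\big)=e^{\varepsilon S_t-\theta_t},\qquad 0\le\theta_t\le L^2\varepsilon^2 .
\]
This formula and $E\Lambda_t=1$ hold for any real $\delta$ with $|\delta|L\le1/2$. The choices $\delta=\pm1/(2L\sqrt m)$ show that $Ee^{\pm S_t/(2L)}\le e^{1/4}$. Returning to our $\delta$ and using $|e^y-1-y|\le y^2e^{|y|}$, we obtain
\[
\|S_t\|_p=O(1),\qquad \|\Lambda_t-1-\varepsilon S_t\|_p=O(\varepsilon^2).
\]
By \eqref{mom} it follows that $E_Q\xi_t=\varepsilon E[\xi_tS_t]+O(\varepsilon^2)$, and the first two claims in \eqref{lr} are proved. For the third, use $|y|\le\varepsilon^{1/2}+\varepsilon^{-4}|y|^9$, H\"older's inequality and $\|\xi_t\|_r^2=O(N)=O(\varepsilon^{-4})$:
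\[
E\big[\xi_t^2|\Lambda_t-1|\big]\le\varepsilon^{1/2}+\varepsilon^{-4}\|\xi_t\|_r^2\,\|\Lambda_t-1\|_{9r/(r-2)}^9=O(\varepsilon^{1/2}).
\]

Now let $t=nx$. The variable $\sqrt m\,S_t-l(x)(m-T_m)$ is the compensated Poisson integral of $u\mapsto\ell(t-u)-l(x)$ up to the stopping time $T_m$, with time running to the left from $t$. By the isometry,
\[
\big\|S_t-l(x)(m-T_m)/\sqrt m\big\|_2^2=\int_0^\infty\big(l_n(x-y/N)-l(x)\big)^2P\{Z>my\}\,dy .
\]
This tends to $0$ by dominated convergence, since $P\{Z>my\}\le\min(1,2y^{-2})$. Together with \eqref{mom} this gives \eqref{shift}. \qed

\medskip
\textbf{Proof of Theorem 2.1.} Fix $c<a\le0\le b$ with $a<b$ and $b-c<1$. Let $I=(an,bn]$ and $J=(cn,bn]$. For a point set $\omega$, with $T_m$ computed in $\omega$, put
\[
W_{a,b}(\omega)=\frac1{\sqrt n}\sum_{t\in\omega\cap I}\varphi(T_m(t))-e_m\int_a^bl^2(x)\,dx .
\]
Since $\delta\sqrt n=1/\varepsilon$, identity \eqref{id} gives $W_{a,b}(\Pi\cup\{0\})=M+B+R$, where
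\[
M=\frac1{\sqrt n}\int_I\xi_t\,(d\Pi-\lambda\,dt),\qquad B=\int_a^b\big(\varepsilon^{-1}l_n(x)\xi_{nx}-e_ml^2(x)\big)\,dx,
\]
and $\sqrt n\,R$ is $G_{an}-G_{bn}$ plus the change in the sum caused by adding the point $0$. Steps 1 and 2 take place under $Q$.

\smallskip
\emph{Step 1: $B$ and $R$ tend to $0$ in probability.} By Lemma 3.3 and bounded convergence, $E_QB\to0$. By \eqref{mom} and \eqref{lr}, $E_Q\xi_t^2\to1$ uniformly in $t$. So Lemma 3.2 gives $\var_QB=O(\varepsilon^{-2}/N)=O(\varepsilon^2)$.

Each of $G_{an},G_{bn}$ is a sum of $m$ terms $E[\varphi(T_{m+1})\mid T_j]$. Adding $0$ creates $m+1$ spacings, distributed under $P$ as $Z$, and destroys $m$ spacings, distributed as $Z_{0,m+1}$. By \eqref{bias} and H\"older's inequality, $E\varphi^2(Z_{0,m+1})=E[\varphi^2(Z)Z/m]\le C\|\varphi(Z)\|_r^2$. Thus $\sqrt n\,R$ has at most $4m+1$ terms, each of $L^2(P)$ norm at most $C\|\varphi(Z)\|_r$. Each term depends only on the $m$ nearest points on either side of a fixed location. The two sides are independent, so \eqref{lr} and its mirror image bound the likelihood ratio of these points in $L^2(P)$. By the Cauchy--Schwarz inequality,
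\[
E_Q|R|\le Cm\|\varphi(Z)\|_r/\sqrt n=C\rho_nN^{-1/2}\to0 .
\]

\emph{Step 2: the martingale.} By \eqref{L} and \eqref{mom}, $E|\xi_t|^r=o(N^{r/2-1})$. Hence there are levels $\kappa_n=o(N)$ such that $E[\xi_t^2\mathbf 1\{\xi_t^2>\kappa_n\}]\le\kappa_n^{1-r/2}E|\xi_t|^r\to0$. By \eqref{lr},
\begin{equation}\label{lind}
\sup_tE_Q\big[\xi_t^2\mathbf 1\{\xi_t^2>\kappa_n\}\big]\to0 .
\end{equation}
Apply Lemma 3.2 to $\xi_t$ and to $\xi_t^2\mathbf 1\{\xi_t^2\le\kappa_n\}$. Their means tend uniformly to $0$ and $1$, and the variance bounds are $O(1/N)$ and $O(\kappa_n/N)$. With \eqref{lind} we get, in probability,
\[
\int_a^b\xi_{nx}\,dx\to0,\qquad \int_a^b\xi_{nx}^2\,dx\to b-a .
\]
For real $\alpha,\beta$ let $K_t=n^{-1/2}(\alpha\xi_t\mathbf 1_I(t)+\beta\mathbf 1_J(t))$. Since $\lambda\to1$ uniformly, $\int K^2\lambda\,dt\to\alpha^2(b-a)+\beta^2(b-c)$ in probability. For large $n$, the inequality $|K_t|>\eta$ forces $t\in I$, $\xi_t^2>\kappa_n$ and $K_t^2\le4\alpha^2\xi_t^2/n$. So \eqref{lind} gives the second condition of Assertion 3.1.

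Put $U=n^{-1/2}\int_J(d\Pi-\lambda\,dt)$. By the Cram\'er--Wold device and Step 1,
\begin{equation}\label{joint}
\big(W_{a,b}(\Pi\cup\{0\}),\,U\big)\to\mathcal N(0,b-a)\otimes\mathcal N(0,b-c)\quad\text{in distribution.}
\end{equation}

\emph{Step 3: return to the sample.} Let $\mathcal X=\{n(X_k+j):0\le k<n,\ j\in\mathbb Z\}$ and $J'=((b-1)n,cn]$. On the full period $J'\cup J$, the set $\mathcal X\setminus\{0\}$ has the $Q$-law of $\Pi$ conditioned on $\Pi(J'\cup J)=n-1$. Its restriction to $J$ therefore has, with respect to the $Q$-law of $\Pi\cap J$, the density
\[
\frac{Q\{\Pi(J')=n-1-k\}}{Q\{\Pi(J'\cup J)=n-1\}}\bigg|_{k=\Pi(J)}=q(U)+o(1),\qquad q(y)=v^{-1/2}e^{-y^2/(2v)},
\]
where $v=1-b+c$ and the error is uniform. Here we used $\int_{J'\cup J}\lambda=n$, $\int_{J'}\lambda\sim vn$, and the local limit theorem: if $\pi_\nu$ is Poisson with mean $\nu\to\infty$, then $\sqrt{2\pi\nu}\,P\{\pi_\nu=k\}-e^{-(k-\nu)^2/(2\nu)}\to0$ uniformly in $k\in\mathbb Z$.

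The value $W_{a,b}(\omega)$ is determined by $\omega\cap J$ as soon as $(cn,an)$ contains at least $m$ points. This event has probability tending to $1$ under $Q$, and hence also for the sample, because the density is bounded. So \eqref{joint} gives, for real $u$,
\[
E_{P_1}e^{iuW_{a,b}(\mathcal X)}=E_Q\big[e^{iuW_{a,b}(\Pi\cup\{0\})}q(U)\big]+o(1)\to e^{-u^2(b-a)/2}\,\lim E_Qq(U).
\]
Taking $u=0$ shows that the last limit is $1$. Thus $W_{a,b}(\mathcal X)\to\mathcal N(0,b-a)$ in distribution whenever $a\le0\le b$ and $0<b-a<1$.

Finally, $\sum_knD_{k,m}=nm$, so $V_{n,m}-nEh(Z)=\sum_k\varphi(nD_{k,m})$. By periodicity, for $0<\eta<1$,
\[
W:=(V_{n,m}-n\mathbb A_{1,n})/\sqrt n=W_{-\eta,0}(\mathcal X)+W_{0,1-\eta}(\mathcal X).
\]
Consequently
\[
\limsup\big|E_{P_1}e^{iuW}-e^{-u^2(1-\eta)/2}\big|\le\lim E_{P_1}\min\big(2,|uW_{-\eta,0}(\mathcal X)|\big)\le|u|\sqrt\eta .
\]
Letting $\eta\to0$ gives $W\to\mathcal N(0,1)$ in distribution. The distribution functions converge uniformly because $\Phi$ is continuous. \qed

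\medskip
\textbf{Proof of Proposition 2.1.} (i) Since $E[Y_0\mid Z]=Z/m$, we have $\varphi(Z)=E[g\mid Z]$ and $E|\varphi(Z)|^r\le E|g|^r$. Condition (i) with $\varphi(Z)$ in place of $g$ is the $r$th power of \eqref{L}.

(ii) We use a standard Cheeger-type inequality (cf.\ Bobkov and Houdr\'e, 1997): if $F$ is locally absolutely continuous and $F(m)=0$, then
\[
E|F(Z)|\le\int_0^m|F'(u)|P\{Z<u\}\,du+\int_m^\infty|F'(u)|P\{Z>u\}\,du\le3\sqrt m\,E|F'(Z)| .
\]
The first step is Fubini's theorem. For the second, $\gamma_m$ is log-concave, so $P\{Z<u\}/\gamma_m(u)$ is nondecreasing and $P\{Z>u\}/\gamma_m(u)$ is nonincreasing. At $u=m$ both are at most $1/\gamma_m(m)\le3\sqrt m$.

Let $w=h|h|-h(m)|h(m)|$, so that $|w'|=2|hh'|$ and $(h-h(m))^2\le2|w|$. Take $F=\min(|w|,k)^3$, apply H\"older's inequality and let $k\to\infty$. This gives
\[
\|h(Z)-h(m)\|_6^2\le2\|w(Z)\|_3\le36\sqrt m\,\|h(Z)h'(Z)\|_3 .
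\]
Also $\|\varphi(Z)\|_6\le C\|h(Z)-h(m)\|_6$, because $|\tau_m|\le m^{-1/2}\|h(Z)-h(m)\|_2$ and $\|Z-m\|_6\le C\sqrt m$. With $r=6$, condition (ii) therefore yields $\rho_n^2=O(N^{1/2})=o(N^{2/3})$, which is \eqref{L}. \qed

\section*{References}
{\small\parindent=0pt\parskip=3pt

Andersen, P.K., Borgan, \O., Gill, R.D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer, New York.

Bobkov, S.G. and Houdr\'e, C. (1997). Isoperimetric constants for product probability measures. \emph{Ann. Probab.} 25, 184--205.

Borovikov, V.P. (1987). Some limit theorems for statistics which are partial sums of functions of spacings. \emph{Theory Probab. Appl.} 32, 86--97.

Gordin, M.I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10, 1174--1176.

Hall, P. (1986). On powerful distributional tests based on sample spacings. \emph{J. Multivariate Anal.} 19, 201--224.

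Holst, L. (1979). Asymptotic normality of sum-functions of spacings. \emph{Ann. Probab.} 7, 1066--1072.

Jammalamadaka, S.R., Zhou, X. and Tiwari, R.C. (1989). Asymptotic efficiencies of spacings tests for goodness of fit. \emph{Metrika} 36, 355--377.

Janson, S. (2021). A central limit theorem for $m$-dependent variables. arXiv:2108.12263.

Khmaladze, E.V. (1983). The martingale limit theorems for divisible statistics. \emph{Teor. Veroyatnost. i Primenen.} 28, 504--520.

Kuo, M. and Jammalamadaka, S.R. (1981). Limit theory and efficiencies for tests based on higher order spacings. In \emph{Statistics: Applications and New Directions}, Indian Statistical Institute, Calcutta, 333--352.

Last, G. and Penrose, M.D. (2011). Martingale representation for Poisson processes with applications to minimal variance hedging. \emph{Stochastic Process. Appl.} 121, 1588--1606.

Le Cam, L. (1958). Un th\'eor\`eme sur la division d'un intervalle par des points pris au hasard. \emph{Publ. Inst. Statist. Univ. Paris} 7, 7--16.

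Mirakhmedov, S.M. (2024). The central limit theorem for sum-functions of $m$-tuples of spacings. arXiv:2404.09581.

Mirakhmedov, S.M. (2025). Asymptotic properties of goodness of fit tests based on higher order overlapping spacings. \emph{Statist. Probab. Lett.} 225, 110461; arXiv:2508.18965.

Rebolledo, R. (1980). Central limit theorems for local martingales. \emph{Z. Wahrsch. Verw. Gebiete} 51, 269--286.

}

\end{document}
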